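# Sharp ISFL: Exact Rates and Optimal Class Schedules for Federated Learning with Local Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In importance sampling federated learning (ISFL), clients resample their classes to counter label skew. The convergence theorem of Zhu et al. for this method contains a term that never vanishes, and general bounds for federated averaging do not identify the best sampling rule. We determine the worst-case behavior of ISFL on smooth nonconvex losses when clients may lack classes. First, we bound the error through a new drift coefficient. For fixed balanced sampling and small steps, the bound is within a factor $4/3$ of the truth, and without noise we find the exact leading constant. Second, for equally smooth classes, we show that one convex program gives a rule that no adaptive strategy beats by more than a universal factor. Third, for losses with Lipschitz Hessians, we show that scheduling the classes inside a round can improve the optimal noiseless rate from $T^{-2/3}$ to $T^{-4/5}$. We characterize exactly the label patterns for which this is possible.

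## I. Introduction

### A. Background

Federated averaging (FedAvg) [2] alternates between $E$ local gradient steps and an average of the client models. When label proportions differ, the clients descend on different losses and their models drift apart. ISFL [1] counters this by letting client $k$ sample classes with chosen probabilities $q^k$. The optimizer and the aggregation rule are unchanged.

### B. Motivation

In the notation of Section II, and with time-independent constants, Theorem 1 of [1] bounds the average squared gradient over $T$ steps by

$$
\frac{2\Delta}{\eta T}+\eta\bar L\sum_k\pi_k\sigma_k^2+2CG^2+O\Big(\eta^2E^2\big(G^2+\max_k\sigma_k^2\big)\sum_k\pi_k\big(1+\|q^k-p\|^2\big)\sum_iq_i^kL_i^2\Big).\tag{1}
$$

The sampling probabilities are then chosen to minimize the last term. However, the proof assumes that the class gradients have norm at most $G$, so the term $2CG^2$ already exceeds the quantity being bounded. Moreover, the minimizer of a loose bound need not be a good sampling rule. We therefore seek the true dependence of the error on the sampling strategy.

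### C. Related Work

For $R=T/E$ rounds, $K$ equally weighted clients, noise level $\sigma$ and root-mean-square gradient dissimilarity $\zeta$, Koloskova et al. [3] obtained the nonconvex rate

$$
O\Big(\frac{L\Delta}{R}+\sqrt{\frac{L\Delta\sigma^2}{KT}}+\Big(\frac{L\Delta(\zeta+\sigma/\sqrt E)}{R}\Big)^{2/3}\Big).\tag{2}
$$

Luo et al. [4] refined it under weak convexity, Hessian similarity and Lipschitz Hessians. Their FedAvg bounds keep an $R^{-2/3}$ term when both the gradients and the Hessians differ across clients. Glasgow et al. [5] obtained a smaller drift term for identical clients under third-order smoothness. Lower bounds for convex losses appear in [5], [6]. Fradin et al. [7] noted the absence of a nonconvex counterpart.

For label skew, Zhao et al. [8] measured drift by distances between label distributions. Recently, Nair et al. [9] gave a nonconvex bound whose label term is of order $\eta^2E^2L^2G^2C\sum_k\pi_k\|p^k-p\|^2$. Wang et al. [10] showed that a mismatch between the aggregated and the intended objective leaves a persistent error.

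Drift can be reduced by changing the algorithm, for example through control variates [11] or extrapolation [12]. Our schedules instead cancel the first-order bias, computed in [12], [13], through the choice of data alone. The use of data order to cancel bias in serial SGD appears in [14].

### D. Contributions & Paper Organization

- We replace (1) by a bound that vanishes under balanced sampling. Its drift coefficient is never larger than the worst-case value of $L\zeta$ in (2), and it can be arbitrarily smaller (Theorem 1).
- We prove that this coefficient is the correct one for every fixed balanced rule, with the exact leading constant in the noiseless case (Theorem 2).
- We prove a lower bound against all adaptive sampling strategies. For equally smooth classes, it matches Theorem 1 up to a universal constant (Theorem 3).
- With Lipschitz Hessians, we determine the optimal order of the error for every label pattern. The drift term is either $\eta^4$ or $\eta^2$ (Theorem 4). For block designs, we locate the transition exactly (Proposition 1).

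Section II describes the model and Section III states the theorems. Section IV gives the algorithms, Section V evaluates two label patterns, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries and Sampling Framework

**Table I. Main notation.**

| Notation | Description |
|---|---|
| $K$, $C$ | Numbers of clients and classes |
| $E$, $R$, $T=RE$ | Steps per round, rounds, total steps |
| $\eta$ | Constant learning rate |
| $\pi_k>0$ | Aggregation weights, with sum one |
| $p^k$, $S_k$ | Label distribution of client $k$ and its support |
| $p=\sum_k\pi_kp^k$ | Global label distribution, with all $p_i>0$ |
| $\ell_i$, $\ell=\sum_ip_i\ell_i$ | Class loss and global loss |
| $a[v]=\sum_iv_ia_i$ | Mixture of class-indexed objects $a_i$ |

### A. Federated Learning under Label Skew

A *sampling matrix* $q$ assigns to each client a probability vector $q^k$ supported in $S_k$. All clients start at $\theta_0$ and update

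$$
\theta_{t+1}^k=\theta_t^k-\eta\big(\nabla\ell[q_t^k](\theta_t^k)+\xi_t^k\big),
$$

where $\xi_t^k$ is the gradient noise. When $E$ divides $t$, every local model is replaced by $\bar\theta_t=\sum_k\pi_k\theta_t^k$. We study the same error as [1]:

$$
\mathrm{Err}=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\ell(\bar\theta_t)\|^2 .
$$

Except in Theorem 1, we assume that $E\ge2$ and that some client lacks some class. If no class is missing, the choice $q^k=p$ removes the heterogeneity.

### B. Sampling Strategies

A *strategy* is any rule that selects $q_t$ from the past. It may be randomized and may know the loss functions. It is *round-wise* if $q_t$ is constant inside each round, as in [1], and *fixed* if $q_t$ never changes.

Write $\bar q=\sum_k\pi_kq^k$. We call $q$ *balanced* if $\bar q=p$. The set $\mathcal B$ of balanced matrices is a polytope, and it contains $(p^k)_k$.

## III. Theoretical Results

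### A. Convergence Analysis with Local Importance Sampling

**Assumption 1 (Smoothness).** Each $\nabla\ell_i$ is $L_i$-Lipschitz, and $\ell(\theta_0)-\inf\ell\le\Delta$. Here $L_i,\Delta>0$. Put $L=\max_iL_i$, $\underline L=\min_iL_i$ and $\bar L=\sum_ip_iL_i$.

**Assumption 2 (Gradients and noise).** For some $G>0$, either $\|\nabla\ell_i\|\le G$ everywhere for all $i$, or $\|\nabla\ell_i-\nabla\ell\|\le G$ everywhere for all $i$. Given the past and $q_t$, the $\xi_t^k$ are independent and centered, with second moments at most $\sigma_k^2$. Put $s^2=\sum_k\pi_k^2\sigma_k^2$.

Let $\mathcal G$ be the set of families $g_1,\dots,g_C\in\mathbb R^C$ with $\|g_i\|\le1$ and $g[p]=0$. With $\Lambda_k=\sum_iq_i^kL_i$, define the *drift coefficient*

$$
\gamma(q)=\max_{g\in\mathcal G}\sum_k\pi_k\Lambda_k\,\|g[q^k]\|.
$$

**Theorem 1 (Convergence).** *Let Assumptions 1 and 2 hold, and let $\epsilon=\eta EL\le1/100$. A round-wise strategy that uses $q_{(r)}$ in round $r$ satisfies*

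$$
\mathrm{Err}\le\Big(\frac43+12\sqrt\epsilon\Big)\Big[\frac{\Delta}{\eta T}+\frac{\eta\bar Ls^2}{2}+\frac1R\sum_{r<R}\mathbb E\,b(q_{(r)})^2\Big],\tag{3}
$$

*where*

$$
b(q)=G\|\bar q-p\|_1+\frac{\eta(E-1)}2G\gamma(q)+\eta\sqrt E\sum_k\pi_k\Lambda_k\sigma_k .
$$

The proof is in Appendix A-B.

**Remark 1 (Comparison with earlier bounds).** The constant $2CG^2$ in (1) is replaced by a term that is zero whenever the *aggregate* distribution $\bar q$ is correct. For fixed balanced $q$, tuning $\eta$ gives (2) with $G\gamma(q)$ in place of $L\zeta$. By Cauchy–Schwarz, $G\gamma(q)$ is at most the largest value of $L\zeta$ allowed by Assumption 2. Section V shows that the ratio can tend to zero. If the noises are dependent across clients, Theorem 1 still holds with $s^2=\sum_k\pi_k\sigma_k^2$.

For a given strategy, let $W$ be the supremum of $\mathrm{Err}$ over all dimensions, losses and noises satisfying the assumptions. The *small-step regime* means that $\eta\to0$ and $\eta T\to\infty$, the $\sigma_k$ stay bounded, and all other parameters are fixed. Constants in this regime may depend on the fixed parameters and the noise bound, but not on the dimension or the losses.

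**Theorem 2 (Exactness).** *Fix a sampling matrix $q$, and put*

$$
D=\frac{E-1}{2}G\gamma(q),\qquad B_0=\frac{\Delta}{\eta T}+\frac{\eta\bar Ls^2}{2}+\eta^2D^2 .
$$

*The following hold in the small-step regime.*

1. *If $q\in\mathcal B$, then $(1-o(1))B_0\le W\le(\frac43+o(1))B_0$.*
2. *If $q\in\mathcal B$ and $s=0$, then $W=(1+o(1))B_0$.*
3. *If $q\notin\mathcal B$, then $W\ge(\frac14-o(1))G^2\|\bar q-p\|_1^2$.*

*Moreover, if $q\in\mathcal B$ and $s=0$, then as $T\to\infty$,*

$$
\inf_{\eta>0}W=(3+o(1))\Big(\frac{(E-1)\,G\,\gamma(q)\,\Delta}{4T}\Big)^{2/3}.\tag{4}
$$

The proof is in Appendix A-C. The hard instance for parts 1 and 2 has $\|\nabla\ell_i\|\le G$, so the class-gradient bound used in [1] does not permit a better result.

### B. Optimal Importance Sampling Strategies

By Theorem 2, the asymptotically optimal fixed rules in the noiseless case are exactly the solutions of

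$$
\mathcal P:\qquad\min_{q\in\mathcal B}\gamma(q).
$$

Unlike the problem solved in [1], $\mathcal P$ couples the clients. Part 3 of the theorem shows that this coupling is necessary.

We next ask whether adaptive or temporarily unbalanced sampling can do better. Define

$$
\kappa(q)=\max_{g\in\mathcal G}\sum_k\pi_k\|g[q^k]\|,\qquad\kappa_*=\min_{q\in\mathcal B}\kappa(q),\qquad\bar\sigma=\sum_k\pi_k\sigma_k .
$$

If all $L_i=L$, then $\gamma=L\kappa$ and $\mathcal P$ is a convex program.

**Theorem 3 (Lower bound for all strategies).** *There is a universal $c>0$ with the following property. Given $\eta>0$ and $T$, let $\mu=\min\{\underline L,1/(\eta E)\}$. There is an instance satisfying Assumptions 1 and 2 on which every strategy has*

$$
\mathrm{Err}\ge\frac{\Delta}{\eta T+2/\underline L}+c\,\mathbf 1\{\eta\mu T\ge4\}\Big[\eta\mu s^2+\eta^2\mu^2\big(E^2G^2\kappa_*^2+E\bar\sigma^2\big)\Big].\tag{5}
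$$

*In particular, suppose that all $L_i=L$, $\eta EL\le1/100$ and $\eta LT\ge4$. Then, up to universal constants,*

$$
\inf_{\text{strategies}}W\asymp\frac{\Delta}{\eta T}+\eta Ls^2+\eta^2L^2\big(E^2G^2\kappa_*^2+E\bar\sigma^2\big),
$$

*and any fixed solution of $\mathcal P$ attains this order.*

The proof is in Appendix B-A.

### C. Faster Convergence by Class Scheduling

Theorem 3 shows that drift of order $\eta^2$ is unavoidable for general smooth losses. One more derivative changes the answer.

**Assumption 3 (Lipschitz Hessians).** Each $\ell_i$ satisfies $\|\nabla\ell_i\|\le G$ and has an $H$-Lipschitz Hessian, where $H>0$.

Let $W_H$ be the worst-case error under Assumptions 1–3. A *plan* is a list $Q=(q_0,\dots,q_{E-1})$ of sampling matrices for one round. Define

$$
M(Q)=\sum_k\pi_k\sum_{0\le\tau<t<E}(q_t^k-p)(q_\tau^k-p)^\top,\qquad\mathcal M=\operatorname{conv}\{M(Q):Q\in\mathcal B^E\}.
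$$

The set $\mathcal M$ depends only on $E$, $\pi$, $p$ and the supports $S_k$.

**Theorem 4 (Dichotomy).** *In the small-step regime,*

$$
\inf_{\text{strategies}}W_H=\begin{cases}\Theta\big(\frac1{\eta T}+\eta s^2+\eta^4\big),&0\in\mathcal M,\\[3pt]\Theta\big(\frac1{\eta T}+\eta s^2+\eta^2\big),&0\notin\mathcal M.\end{cases}
$$

*The first order is attained by Algorithm 2, whose schedule does not depend on the losses. Every round-wise strategy has $W_H=\Omega(\frac1{\eta T}+\eta s^2+\eta^2)$, whether or not $0\in\mathcal M$.*

The proof is in Appendix B-B.

**Remark 2 (Interpretation).** If $0\in\mathcal M$, tuning $\eta$ gives $O(sT^{-1/2}+T^{-4/5})$, whereas (2) gives $O(sT^{-1/2}+T^{-2/3})$. A missing class makes the deviations $q_t^k-p$ positively correlated over time. Rotating through the available classes adds negative correlation. The condition $0\in\mathcal M$ says that the two effects can cancel. Strategies that update their probabilities only at aggregation times cannot produce this cancellation.

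## IV. Algorithm Designs

### A. Sampling Algorithms

**Algorithm 1 (Balanced ISFL).** Solve $\mathcal P$ once, send row $k$ of the solution to client $k$, and use it at every step.

**Algorithm 2 (Scheduled ISFL).**

1. Choose plans $Q_1,\dots,Q_J\in\mathcal B^E$ and convex weights $\lambda_j$ with $\sum_j\lambda_jM(Q_j)=0$.
2. In round $r$, use a plan with the largest deficit $r\lambda_j-n_j$, where $n_j$ counts the earlier uses of $Q_j$.

The deficits sum to zero, and only a nonnegative deficit is ever reduced. Hence they stay in $[-1,J]$, and the partial sums of the matrices $M$ used by Algorithm 2 are bounded.

### B. Practical Issues

Evaluating $\gamma(q)$ is a concave maximization over the Gram matrix of $g$. When a common smoothness bound is used, neither algorithm needs gradient information to choose its probabilities. We do not claim an efficient test of $0\in\mathcal M$ for general supports, but Section V gives an explicit family.

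The bounds $\sigma_k$ must cover all sampling noise, including any random choice of classes in a mini-batch. The case $s=0$ corresponds to exact weighted class gradients.

Our lower bounds concern the averaged error $\mathrm{Err}$, a constant learning rate, and plain averaging with full participation. They do not apply to methods such as [11], [12].

## V. Analytical Evaluation

### A. A Minority of Single-Class Clients

Take two equally frequent classes with $L_1=L_2=L$. Clients of total weight $\delta/2$ hold only the first class, clients of total weight $\delta/2$ hold only the second, and the rest hold both. Letting the rest sample from $p$ gives $G\gamma=LG\delta$. In contrast, the worst-case $\zeta$ is at least $G\sqrt\delta$ for every $q$. The tuned heterogeneity term thus scales as $\delta^{2/3}$, while (2) gives $\delta^{1/3}$.

### B. Clients with Equally Many Classes

Let $p$ and $\pi$ be uniform. Suppose that the supports form a *2-design*: each client holds $m$ classes, with $2\le m<C$, and every pair of classes is held by the same number of clients.

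**Proposition 1.** *For such a design,*

$$
\kappa_*^2=\frac{C-m}{m(C-1)}.
$$

*Suppose also that $C$ divides $K$. Let $n_0$ count the pairs $0\le\tau<t<E$ with $\tau\equiv t\pmod m$. Then*

$$
0\in\mathcal M\iff Cn_0\le\binom E2 .
$$

The proof is in Appendix B-C. The condition always holds for $E\le m$. When $m$ divides $E$, it reads $E\le m(C-1)/(C-m)$. For uniform sampling on each support, the label factor in [9] equals $(C-m)/m$, which is $C-1$ times $\kappa_*^2$.

For example, let each of ten clients lack a different one of ten classes. With $j=E\bmod9$, the condition becomes $E(81-E)\ge10j(9-j)$. The optimal drift term in Theorem 4 is therefore $\eta^4$ for $2\le E\le81$ and $\eta^2$ for $E\ge82$.

## VI. Conclusion

We identified the quantity that governs the error of ISFL, proved lower bounds against arbitrary sampling strategies, and determined when class scheduling improves the rate. Two gaps remain. With noise, Theorem 2 leaves a factor $4/3$. With unequal $L_i$, Theorems 1 and 3 match for adaptive strategies only up to factors depending on $L/\underline L$. We have not tested the schedules experimentally.

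## References

[1] Z. Zhu, Y. Shi, P. Fan, C. Peng, and K. B. Letaief, "ISFL: Federated learning for non-i.i.d. data with local importance sampling," arXiv:2210.02119.

[2] H. B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," ICML, 2020.

[4] R. Luo, S. U. Stich, S. Horváth, and M. Takáč, "Revisiting LocalSGD and SCAFFOLD: Improved rates and missing analysis," AISTATS, 2025.

[5] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (Local SGD) and continuous perspective," AISTATS, 2022.

[6] K. K. Patel et al., "What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity," arXiv:2607.14731.

[7] A. Fradin, P. Richtárik, and A. Tyurin, "Local SGD and federated averaging through the lens of time complexity," arXiv:2509.23207.

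[8] Y. Zhao et al., "Federated learning with non-IID data," arXiv:1806.00582.

[9] A. Nair M, J. Harshan, and A. Datta, "Fast convergence through distributed augmentation for class-imbalanced federated learning," arXiv:2610.05279.

[10] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," NeurIPS, 2020.

[11] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[12] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines, "Refined analysis of federated averaging and federated Richardson–Romberg," arXiv:2412.01389.

[13] J. Lim et al., "Convergence analysis of federated learning methods using backward error analysis," arXiv:2503.03139.

[14] S. Rajput, K. Lee, and D. Papailiopoulos, "Permutation-based SGD: Is random optimal?" ICLR, 2022.

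[15] J.-S. Chen, X. Chen, and P. Tseng, "Analysis of nonsmooth vector-valued functions associated with second-order cones," Math. Program., 2004.

[16] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," SIAM J. Optim., 2019.

[17] H. Mania et al., "Perturbed iterate analysis for asynchronous stochastic optimization," SIAM J. Optim., 2017.

## Appendix A. Proofs of the Convergence Theorems

### A. Proof Preparations

Put $h=\eta E$. Within one round, we count steps from zero. We write $w$ and $w^+$ for the global models before and after the round, and put $X=\|\nabla\ell(w)\|$. The norm $\|\cdot\|_{L^2}$ is conditional on the start of the round. The averaged noise $\bar\xi=\frac1E\sum_{t,k}\pi_k\xi_t^k$ is centered, and $\|\bar\xi\|_{L^2}\le s/\sqrt E$.

**Lemma 1.** *Suppose that a round uses $q$ and that $\epsilon<1$. Put $F_k=\ell[q^k]$ and $e_t=\sum_k\pi_k\nabla F_k(\theta_t^k)-\nabla\ell(w)$. Then $\|\nabla F_k(w)\|\le G+2X$, and*

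$$
\sum_k\pi_k\Lambda_k\|\nabla F_k(w)\|\le G\gamma(q)+2LX,\qquad\frac1E\sum_{t<E}\|e_t\|_{L^2}\le\frac{b(q)+\epsilon X}{1-\epsilon}.
$$

*Proof.* The vectors $g_i=(\nabla\ell_i(w)-\nabla\ell(w))/(G+X)$ belong to $\mathcal G$, up to an isometry of their span. Since $\|g[q^k]\|\le1$, we have $\|\nabla F_k(w)\|\le G\|g[q^k]\|+2X$. This proves the first two claims.

Let $d_t=\|\theta_t^k-w\|_{L^2}$ and $a_t=\eta(t\|\nabla F_k(w)\|+\sqrt t\,\sigma_k)$. Orthogonality of the noise increments gives $d_t\le a_t+\eta L\sum_{\tau<t}d_\tau$. As $a_t$ is nondecreasing, induction gives $d_t\le a_t/(1-\epsilon)$. Finally,

$$
\|e_t\|\le\|\nabla\ell[\bar q-p](w)\|+\sum_k\pi_k\Lambda_k\|\theta_t^k-w\|.
$$

The first term is at most $G\|\bar q-p\|_1$ under either form of Assumption 2. Averaging over $t$ finishes the proof. ∎

The next lemma concerns spectral functions of the second-order cone [15]. We prove the constant that we need.

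**Lemma 2.** *Let $\varphi'$ be 1-Lipschitz. For $u=(x,y)\in\mathbb R^n\times\mathbb R$, put*

$$
\Psi(u)=\tfrac12\big[\varphi(y+\|x\|)+\varphi(y-\|x\|)\big].
$$

*Then $\nabla\Psi$ is 1-Lipschitz and $\|\nabla_x\Psi\|\le\|x\|$. If $\varphi'(\lambda)=|\lambda|$ at $\lambda=y\pm\|x\|$, then $\partial_y\Psi(u)=\max\{\|x\|,|y|\}$.*

*Proof.* Write $x=r\hat x$ with $r=\|x\|$ and $\|\hat x\|=1$. Then $\nabla\Psi=(A\hat x,B)$, where $A$ and $B$ are half the difference and half the sum of $\varphi'(y+r)$ and $\varphi'(y-r)$. We have $|A|\le r$, so this formula extends continuously to $x=0$. For two points, put $\beta=1-\langle\hat x,\hat x'\rangle\ge0$. Then

$$
\begin{aligned}
\|\nabla\Psi(u)-\nabla\Psi(u')\|^2&=(A-A')^2+(B-B')^2+2AA'\beta\\
&\le(r-r')^2+(y-y')^2+2rr'\beta=\|u-u'\|^2 .
\end{aligned}
$$

The last claim follows from the formula for $B$. ∎

Our hard instances start at the origin and are sums of *blocks* in disjoint coordinates. The contributions of the blocks to $\mathrm{Err}$ add, and so do their initial gaps. The Lipschitz constants of the gradient and Hessian of a sum are the largest among its blocks. We write $\chi$ for a fixed smooth, compactly supported function equal to one on the ball of radius 2.

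**Lemma 3.**

*(a) Slope block. For $a,\lambda>0$, there is a smooth scalar function $\phi$ with $|\phi'|\le a$, $|\phi''|\le2a/\lambda$, $|\phi'''|=O(a/\lambda^2)$ and initial gap at most $a^2\eta T+a\lambda$. If all classes share $\phi$, it contributes $a^2$ to $\mathrm{Err}$.*

*(b) Noise block. Fix $\varrho>0$ and $\Lambda_k>0$, and put $\bar\Lambda=\sum_k\pi_k\Lambda_k$. Suppose that on $|z|\le2\varrho$, client $k$ always has loss $\Lambda_kz^2/2$ and the global loss is $\bar\Lambda z^2/2$. For a suitable noise, this block contributes at least $(1-o(1))\eta\bar\Lambda s^2/2$ in the small-step regime.*

*Proof.* (a) Let $\omega$ be smooth and nonincreasing, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$, with $|\omega'|\le2$. Set $\phi'(v)=-a\,\omega((v-a\eta T)/\lambda)$. All clients follow $v_t=a\eta t$, where the slope is $-a$.

(b) Use the noise $\pm\sigma_k\mathbf 1\{|z_t^k|\le\varrho\}$ with independent fair signs. For small $\eta$, all iterates stay in $|z|\le2\varrho$. Induction gives $\mathbb E(z_t^k)^2\le\eta\max_l\sigma_l^2/\min_l\Lambda_l$. By Markov's inequality, each noise variance is $(1-O(\eta))\sigma_k^2$.

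Let $V_r=\mathbb E\bar z_{rE}^2$. The noises are orthogonal and $\sum_k\pi_k(1-\eta\Lambda_k)^E\ge1-h\bar\Lambda$, so

$$
V_{r+1}\ge(1-2h\bar\Lambda)V_r+(1-O(\eta))\eta^2Es^2 .
$$

Hence $V_r\ge(1-O(\eta))\frac{\eta s^2}{2\bar\Lambda}\big(1-(1-2h\bar\Lambda)^r\big)$. Inside round $r$, we likewise have $\mathbb E\bar z_t^2\ge(1-O(\eta))V_r$. Average over $t$ and use $hR\to\infty$. ∎

### B. Proof of Theorem 1

Consider one round. Put $b=b(q)$, $N=\eta\bar Ls^2/2$ and $Y=(X+b)/(1-\epsilon)$. Then $Y^2\le2.05(X^2+b^2)$.

We have $w^+=w-h(\nabla\ell(w)+e+\bar\xi)$ with $e=\frac1E\sum_te_t$. By Lemma 1, $\|e\|_{L^2}\le Y-X=b+\epsilon Y$. Smoothness of $\ell$ gives

$$
\frac{\mathbb E\ell(w^+)-\ell(w)}h\le-X^2+X(b+\epsilon Y)+\big(\sqrt{\epsilon/2}\,Y+\sqrt N\big)^2 .
$$

Use $Xb\le X^2/4+b^2$, $X\le Y$ and $\sqrt{2\epsilon N}\,Y\le\sqrt\epsilon(N+Y^2/2)$. Since $\sqrt\epsilon\le0.1$, we get

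$$
\frac34X^2\le\frac{\ell(w)-\mathbb E\ell(w^+)}h+N+b^2+\frac32\sqrt\epsilon\,(X^2+b^2+N).
$$

Let $B$ be the bracket in (3), and let $\mathcal X$ be the average of $\mathbb EX^2$ over the rounds. Telescoping yields

$$
\mathcal X\le\frac43\cdot\frac{1+1.5\sqrt\epsilon}{1-2\sqrt\epsilon}B\le\Big(\frac43+6\sqrt\epsilon\Big)B\le2B .
$$

Inside a round, $\|\bar\theta_t-w\|_{L^2}\le hY+\eta\sqrt E\,s$. Therefore

$$
\|\nabla\ell(\bar\theta_t)\|_{L^2}\le X+\epsilon Y+\sqrt{2\epsilon N}.\tag{6}
$$

The average of $\mathbb EY^2$ is at most $6.15B$, and $N\le B$. Minkowski's inequality now gives $\sqrt{\mathrm{Err}}\le\sqrt{\mathcal X}+1.7\sqrt{\epsilon B}$. Squaring proves (3). ∎

### C. Proof of Theorem 2

For a set $I$ of classes, the scalars $g_i=\mathbf 1_I(i)-p(I)$ define an element of $\mathcal G$. Hence

$$
\sum_k\pi_k|q^k(I)-p(I)|\le\kappa(q).\tag{7}
$$

Some client lacks a class, so (7) gives $\kappa(q)>0$ for every $q$. In particular, $D>0$ and $\kappa_*>0$.

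**Upper bound in part 1.** By Cauchy–Schwarz, $\sum_k\pi_k\Lambda_k\sigma_k\le L\sqrt K\,s$. Thus $b(q)^2=\eta^2D^2+O(\sqrt\eta)B_0$, and Theorem 1 applies.

**Lower bound in parts 1 and 2.** We build a block on which the global model never moves although its gradient is nonzero. Fix $\delta\in(0,1)$ and a family $g$ attaining $\gamma(q)$. Define $\Psi$ by Lemma 2 with $\varphi(0)=0$ and

$$
\varphi'(\lambda)=\min\{|\lambda|,(2\sqrt\eta-|\lambda|)_+\}.
$$

Then $|\Psi|\le\eta$, $\|\nabla\Psi\|\le\sqrt\eta$ and $\nabla\Psi(0)=0$. For a vector $\beta$ in the unit ball of $\mathbb R^{C+1}$, set

$$
\ell_i(u)=(1-\delta)\big[G\langle g_i,x\rangle+L_i\Psi(u)\big]-\chi(u)\langle\beta,u\rangle .
$$

Run one noiseless round from $0$. The iterates $u_t^k(\beta)$ are continuous in $\beta$ and have norm $O(\eta)$. By balance, the round ends at $h(\beta-\mathcal T(\beta))$, where

$$
\mathcal T(\beta)=\frac{1-\delta}E\sum_{t<E}\sum_k\pi_k\Lambda_k\nabla\Psi(u_t^k(\beta))=O(\eta).
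$$

For small $\eta$, Brouwer's theorem gives a fixed point $\beta=\mathcal T(\beta)$, and $\beta=O(\eta)$. With this choice, every round returns to $0$. Moreover,

$$
u_t^k=-(1-\delta)\eta tG\,(g[q^k],0)+O(\eta^2),\qquad\bar u_t=O(\eta^2).
$$

By Lemma 2, the last coordinate of $\beta$ is $(1-\delta)^2\eta D+O(\eta^2)$. Since $\nabla\ell(\bar u_t)=-\beta+O(\eta^2)$, this block contributes at least $((1-\delta)^4-o(1))\eta^2D^2$. Its initial gap is $O(\eta)$, and its class losses are $L_i$-smooth for small $\eta$.

Add a slope block with $\lambda=1$ and $a^2=(1-\delta)\Delta/(\eta T)$. Add a noise block in which the derivative of class $i$ is $L_i$ times $z$ clipped to $[-2\varrho,2\varrho]$, where $\varrho=\delta G/(4L)$.

The total gap is at most $(1-\delta)\Delta+o(1)$. The class gradients have norm at most $(1-\delta/2)G+o(1)$. The instance is therefore eventually admissible, and $\mathrm{Err}\ge((1-\delta)^4-o(1))B_0$. Let $\delta\to0$.

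**Upper bound in part 2.** We show that the drift is almost a gradient field. This is the modified-loss viewpoint of [13], implemented with Moreau envelopes because Hessians need not exist.

We use the following standard facts (see [16]). Let $\nabla F$ be $L$-Lipschitz and $0<\lambda L\le\epsilon$. Put $F^\lambda(w)=\min_z\{F(z)+\|z-w\|^2/(2\lambda)\}$. The minimizer is unique and solves $z=w-\lambda\nabla F(z)$, and $\nabla F^\lambda(w)=\nabla F(z)$. It follows that $\nabla F^\lambda$ is $2L$-Lipschitz, and that

$$
\|z-w\|\le\frac{\lambda\|\nabla F(w)\|}{1-\epsilon},\qquad0\le F(w)-F^\lambda(w)\le\lambda\|\nabla F(w)\|^2 .
$$

With $F^0=F$, define

$$
U=\frac1E\sum_{t<E}\sum_k\pi_k\big(F_k^{\eta t}-F_k\big)\le0 .
$$

By Lemma 1, $\|\nabla U(w)\|\le(\eta D+\epsilon X)/(1-\epsilon)$. Both $\theta_t^k$ and the minimizer defining $F_k^{\eta t}(w)$ equal $w-\eta t\nabla F_k(w)+O(\eta^2(1+X))$. Since $\sum_k\pi_kF_k=\ell$, we obtain

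$$
w^+=w-h\big[\nabla\ell(w)+\nabla U(w)+O(\eta^2(1+X))\big].
$$

Take the potential $V=\ell-U$, which is $4L$-smooth. We have $\langle\nabla V,\nabla\ell+\nabla U\rangle=X^2-\|\nabla U\|^2$, so

$$
V(w^+)\le V(w)-h\big[X^2-\eta^2D^2-O(\eta)(X^2+\eta^2)\big].
$$

Also $V\ge\inf\ell$. Because $\|\nabla\ell(\theta_0)\|^2\le2\bar L\Delta$, we have $V(\theta_0)-\inf\ell\le\Delta+O(\eta)$. Telescoping gives $\mathcal X\le(1+O(\eta))B_0$, and (6) gives the same bound for $\mathrm{Err}$.

**Part 3.** Take $I=\{i:\bar q_i>p_i\}$ and $\ell_i(x)=G(\mathbf 1_I(i)-p(I))x+\underline Lx^2/2$, without noise. Then

$$
|\ell'(\bar x_t)|=\tfrac12G\|\bar q-p\|_1\big(1-(1-\eta\underline L)^t\big).
$$

Square and average over $t$.

**Formula (4).** The minimum of $\Delta/(\eta T)+\eta^2D^2$ is $3(D\Delta/(2T))^{2/3}$, and the minimizing $\eta$ lies in the small-step regime. It remains to exclude other step sizes. We use (5), whose proof below does not depend on (4). If $W\to0$ as $T\to\infty$, the first term of (5) forces $\eta T\to\infty$. Then $\eta\mu T\to\infty$, and the second term forces $\eta\to0$. So part 2 applies to every competitive sequence of step sizes. The same argument and part 3 show that $\inf_\eta W$ stays bounded away from zero when $q\notin\mathcal B$. ∎

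## Appendix B. Proofs of the Optimal Strategies

### A. Proof of Theorem 3

We first show that imposing balance costs only a constant factor.

**Lemma 4.** *Every sampling matrix $q$ satisfies $\kappa_*\le13\kappa(q)$.*

*Proof.* Put $\kappa=\kappa(q)$ and $J_{ki}=\pi_kq_i^k$. Minimize $\sum(J'_{ki}-J_{ki})_+$ over nonnegative $J'$ supported on $\{(k,i):i\in S_k\}$, with marginals $\pi$ and $p$. This program is feasible because $\mathcal B$ is nonempty.

By linear programming duality, its value is the maximum of

$$
\sum_ip_ib_i-\sum_k\pi_ka_k-\sum_{k,i}J_{ki}(b_i-a_k)_+
$$

over real $a_k,b_i$ with $b_i-a_k\le1$ whenever $i\in S_k$. Let $A(v)=\pi\{k:a_k>v\}$ and $B(v)=p\{i:b_i>v\}$. The dual objective equals $\int f(v)\,dv$, where

$$
f(v)=B(v)-A(v)-J\{(k,i):a_k\le v<b_i\}.
$$

We use three facts.

- $f\le\kappa$. Indeed, $A(v)+J\{a_k\le v<b_i\}\ge\bar q\{b_i>v\}$, and (7) applies.
- $B(v+1)\le A(v)$. Classes with $b_i>v+1$ are held only by clients with $a_k>v$, and a balanced matrix exists.
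- $(1-A(v))B(v+1)\le\kappa$. This is (7) for the same set of classes.

Let $v_a=\min\{v:A(v)\le\frac12\}$ and $v_b=\min\{v:B(v)\le\frac12\}$. The third fact gives $B(v_a+1)\le2\kappa$, and $1-A(v)\le2\kappa$ for $v<v_b-1$. The second fact bounds $f_+(v)$ by both $B(v)-B(v+1)$ and $A(v-1)-A(v)$. Hence

$$
\int_{v_a+1}^\infty f_+\le2\kappa,\qquad\int_{-\infty}^{v_b-1}f_+\le2\kappa .
$$

If $v_b\le v<v_a$, then $f(v)\le B(v)-A(v)<0$. The remaining points lie in $[v_b-1,v_b]\cup[v_a,v_a+1]$ and contribute at most $2\kappa$.

The value of the program is thus at most $6\kappa$. Since $J$ and $J'$ have equal mass, there is $q'\in\mathcal B$ with $\sum_k\pi_k\|q'^k-q^k\|_1\le12\kappa$. The triangle inequality gives $\kappa(q')\le13\kappa$. ∎

**Choice of class gradients.** Let $d_k(g)$ be the distance from $0$ to $\operatorname{conv}\{g_i:i\in S_k\}$. The Gram matrices of $\mathcal G$ form the compact convex set $\{\Gamma\succeq0:\Gamma_{ii}\le1,\ \Gamma p=0\}$. The function $\sum_k\pi_k\sqrt{(q^k)^\top\Gamma q^k}$ is continuous, convex in $q$ and concave in $\Gamma$. By the minimax theorem and Lemma 4, some $g\in\mathcal G$ satisfies

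$$
\sum_k\pi_kd_k(g)=\min_q\kappa(q)\ge\kappa_*/13 .
$$

**The instance.** The main block is a radial version of the piecewise quadratic example in [5]. Take $\Psi$ from Lemma 2 with $\varphi(\lambda)=\lambda|\lambda|/2$, and put $\psi(u)=\frac38\|u\|^2+\frac14\Psi(u)$. Then $\psi$ is 1-smooth, and

$$
\psi\ge\psi(0)=0,\quad\|\nabla\psi\|\ge\tfrac12\|u\|,\quad\|\nabla_x\psi\|\le\|x\|,\quad\partial_y\psi\ge\tfrac34y+\tfrac14\|x\|.
$$

Let $x\in\mathbb R^{C+1}$, and place the $g_i$ in its first $C$ coordinates. Set

$$
\ell_i=G\langle g_i,x\rangle+\mu\psi(x,y)+\tfrac\mu2z^2+\phi(v).
$$

Here $\phi$ is the slope block with $a^2=\Delta/(\eta T+2/\underline L)$ and $\lambda=2a/\underline L$. It gives the first term of (5). Add independent noises $\pm\sigma_k/\sqrt2$ to $z$ and to the last coordinate of $x$. Both assumptions hold, since $\|\nabla\ell_i-\nabla\ell\|=G\|g_i\|$.

Now assume $\eta\mu T\ge4$, and note that $\eta\mu\le1/E\le1/2$. Below, $c$ denotes positive universal constants. For $t\ge T/2$,

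$$
\mu^2\mathbb E\bar z_t^2=\frac{\mu^2\eta^2s^2}2\sum_{j<t}(1-\eta\mu)^{2j}\ge\frac{\eta\mu s^2}5 .
$$

**Every strategy moves the local models away from the optimum.** Fix a round, put $j=\lfloor E/2\rfloor$, and let $0\le t<j$. Over steps $t,\dots,t+j-1$, the linear parts of the gradients of client $k$ sum to a vector of norm at least $jGd_k(g)$. The sum of its noises is orthogonal to that vector. By Khintchine's inequality, the expected norm of the noise sum is at least $c\sigma_k\sqrt j$. Therefore

$$
\mathbb E\Big[\|x_t^k\|+\|x_{t+j}^k\|+\eta\mu\sum_{\tau<E}\|x_\tau^k\|\Big]\ge c\eta\big(jGd_k(g)+\sqrt j\,\sigma_k\big).
$$

Put $m_t=\sum_k\pi_k\mathbb E\|x_t^k\|$ and $Z=EG\kappa_*+\sqrt E\,\bar\sigma$. Sum the display over $t<j$ and average over $k$. In every round, this gives

$$
\sum_{t\text{ in the round}}m_t\ge c\eta EZ .\tag{8}
$$

**This displacement biases the average model.** Return to global time and let $Y_t=-\mathbb E\bar y_t$. Then $Y_0=0$ and

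$$
Y_{t+1}\ge\big(1-\tfrac34\eta\mu\big)Y_t+\tfrac14\eta\mu\,m_t .
$$

Put $n=\lceil1/(\eta\mu E)\rceil$, so that $nE\le2/(\eta\mu)\le T/2$. For $t\ge T/2$, the last $n$ complete rounds lie within $3/(\eta\mu)$ steps of $t$. When the recursion is unrolled, their discount factors are at least $(5/8)^6$. By (8),

$$
Y_t\ge c\,\eta\mu n\cdot\eta EZ\ge c\eta Z .
$$

Hence $\mathbb E\|\mu\nabla\psi(\bar u_t)\|^2\ge\mu^2Y_t^2/4\ge c\eta^2\mu^2Z^2$. At least a third of the steps have $t\ge T/2$, which proves (5). The final statement follows from Theorem 1, because there $\mu=L$ and $\gamma=L\kappa$. ∎

### B. Proof of Theorem 4

**Upper bounds.** The bound with $\eta^2$ follows from Theorem 2. Suppose that $0\in\mathcal M$, and run Algorithm 2. Let $M_r$ be the matrix of round $r$, and put $\Sigma_r=\sum_{j<r}M_j$. The sequence $\Sigma_r$ is bounded. Define

$$
P(M,w)=\sum_{i,j}M_{ij}\nabla^2\ell_i(w)\nabla\ell_j(w).
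$$

For bounded $M$, this is bounded and Lipschitz in $w$ by Assumptions 1 and 3.

Consider a round starting at $w_r$. The local iterates differ from their noiseless versions by $O(\eta s)$ in $L^2$, because $\sigma_k\le s/\pi_k$. The noiseless versions equal $w_r-\eta\sum_{\tau<t}\nabla\ell[q_\tau^k](w_r)+O(\eta^2)$. Balance gives

$$
\sum_k\pi_k\sum_{\tau<t}\nabla^2\ell[q_t^k]\,\nabla\ell[q_\tau^k]=\binom E2\nabla^2\ell\,\nabla\ell+P(M_r,\cdot).
$$

A Taylor expansion of the gradients therefore yields

$$
w_{r+1}=w_r-h\big(\nabla\ell(w_r)+\bar\xi+e\big)+\eta^2P(M_r,w_r),\qquad\|e\|_{L^2}=O(\eta X+\eta^2+\eta s).
$$

We absorb the last term into a perturbed iterate, in the spirit of [17]. Put $\tilde w_r=w_r-\eta^2P(\Sigma_r,w_r)$. We have $\|\tilde w_r-w_r\|=O(\eta^2)$ and $\|w_{r+1}-w_r\|_{L^2}=O(\eta)$. Hence

$$
\tilde w_{r+1}=\tilde w_r-h\big(\nabla\ell(\tilde w_r)+\bar\xi+\tilde e\big),\qquad\|\tilde e\|_{L^2}=O\big(\eta\|\nabla\ell(\tilde w_r)\|+\eta^2+\eta s\big).
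$$

For small $\eta$, smoothness and Young's inequality give

$$
\mathbb E\ell(\tilde w_{r+1})\le\ell(\tilde w_r)-\tfrac h2\|\nabla\ell(\tilde w_r)\|^2+h\,O(\eta^4+\eta s^2).
$$

Telescope from $\tilde w_0=\theta_0$. Since every step is balanced, $\|\bar\theta_t-\tilde w_r\|_{L^2}=O(\eta\|\nabla\ell(\tilde w_r)\|+\eta^2+\eta s)$ throughout round $r$. Thus $\mathrm{Err}=O(1/(\eta T)+\eta s^2+\eta^4)$.

**Lower bounds.** Fix a small $\delta>0$. Use a slope block with $\lambda=1$ and $a^2=\Delta/(2\eta T)$, and a noise block with common loss $\delta\chi(z)z^2/2$. By Lemma 3, they contribute $\Omega(1/(\eta T)+\eta s^2)$ under every strategy.

Let $\mathbf e_i$ be the standard basis of $\mathbb R^C$. Add the noiseless block

$$
\ell_i(u)=\delta\chi(u)\Big[\tfrac12\|u\|^2+\delta\langle\mathbf e_i-p,x\rangle+\delta\,\Pi_i(u)\Big],\qquad u=(x,y)\in\mathbb R^C\times\mathbb R .
$$

The $\Pi_i$ are fixed polynomials, chosen below, with $\nabla\Pi_i(0)=0$. For small $\delta$ and $\eta$, all three assumptions hold and the iterates stay in the unit ball. On that ball, $\|\nabla\ell(u)\|\ge\delta\|u\|/2$.

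The following estimates hold along every realization of the strategy. Put $Z_r=\sum_{t=rE}^{(r+1)E}\|\bar u_t\|$. In round $r$, we have $\|u_t^k\|\le Z_r+O(\eta)$. Each local step therefore changes $x^k$ by

$$
-\eta\delta^2(q_t^k-p)+O(\eta Z_r+\eta^2).\tag{9}
$$

Averaging (9) over the clients gives

$$
\eta\sum_{t\text{ in round }r}\|\bar q_t-p\|=O(Z_r+\eta^2).\tag{10}
$$

Let $\Omega_r=\sum_{t\text{ in round }r}\sum_k\pi_k\,\partial_y\Pi[q_t^k](u_t^k)$. The update of $y$ gives

$$
\frac{\bar y_{rE}-\bar y_{(r+1)E}}\eta=\delta^2\Omega_r+O(Z_r).\tag{11}
$$

*Claim. If $\Omega_r\ge c\eta^j-O(Z_r)$ in every round, for a constant $c>0$, then this block contributes $\Omega(\eta^{2j})$.*

To prove it, put $Z=\frac1T\sum_{t<T}\|\bar u_t\|$. Some integer $R'\in[R/2,R-1]$ has $|\bar y_{R'E}|=O(Z)$. Averaging (11) over $r<R'$ gives $\eta^j=O(Z+Z/(\eta R'))=O(Z)$. The contribution of the block is at least $\delta^2Z^2/4$, which proves the claim.

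*The bound $\eta^4$ for all strategies.* Take $\Pi_i=y\|x\|^2$, so that $\Omega_r=\sum_{t,k}\pi_k\|x_t^k\|^2$. Let client $k$ lack class $i$. By (9),

$$
\|x_{rE+1}^k\|\ge\eta\delta^2p_i-O(Z_r+\eta^2).
$$

Since $Z_r=O(1)$, the claim applies with $j=2$.

*The bound $\eta^2$.* There are two cases.

- If $0\notin\mathcal M$, let $\mathcal Q$ be the set of all plans. Since $\mathcal M$ is compact and convex, some matrix $\Gamma$ has $\langle\Gamma,M\rangle>0$ on $\mathcal M$.
- For round-wise strategies, let $\mathcal Q$ be the set of constant plans and let $\Gamma=I$. Then $\langle\Gamma,M(Q)\rangle=\binom E2\sum_k\pi_k\|q^k-p\|^2>0$.

In both cases, $\mathcal Q$ is compact and $\langle\Gamma,M(Q)\rangle$ is continuous and positive on its balanced plans. By compactness, there are $c,c'>0$ with

$$
\langle\Gamma,M(Q)\rangle+c'\sum_t\|\bar q_t-p\|\ge c\qquad\text{for all }Q\in\mathcal Q.\tag{12}
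$$

Take $\Pi_i=-y\,(\mathbf e_i-p)^\top\Gamma x$, and let $Q$ be the plan realized in round $r$. By (9),

$$
\Omega_r=\eta\delta^2\langle\Gamma,M(Q)\rangle+O(Z_r+\eta^2).
$$

By (10) and (12), the claim applies with $j=1$. ∎

### C. Proof of Proposition 1

In a 2-design, each class is held by $Km/C$ clients. The averages over $k$ of $\operatorname{diag}(\mathbf 1_{S_k})$ and $\mathbf 1_{S_k}\mathbf 1_{S_k}^\top$ lie in the span of $I$ and $\mathbf 1\mathbf 1^\top$. A matrix in this span that annihilates $\mathbf 1$ is a multiple of $\Sigma=I/C-pp^\top$, so it is determined by its trace.

**The value of $\kappa_*$.** Put $\rho^2=(C-m)/(m(C-1))$. The family $g_i=\sqrt{C/(C-1)}\,(\mathbf e_i-p)$ belongs to $\mathcal G$. For every $q$,

$$
\|g[q^k]\|^2=\frac C{C-1}\Big(\|q^k\|^2-\frac1C\Big)\ge\rho^2 .
$$

Conversely, let $v^k$ be uniform on $S_k$. This matrix is balanced, and comparing traces gives $\sum_k\pi_k(v^k-p)(v^k-p)^\top=\rho^2\Sigma$. For every $g\in\mathcal G$, it follows that

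$$
\sum_k\pi_k\|g[v^k]\|^2=\rho^2\sum_ip_i\|g_i\|^2\le\rho^2 .
$$

By Cauchy–Schwarz, $\kappa_*=\rho$.

**Necessity.** Every plan satisfies

$$
\operatorname{tr}M(Q)=\sum_k\pi_k\sum_{\tau<t}\langle q_t^k,q_\tau^k\rangle-\frac1C\binom E2 .
$$

The inner sum is affine in each $q_t^k$, so its minimum is attained with a single class at each step. It then counts pairs of steps that use the same class. This count is smallest when the $m$ classes are used as evenly as possible, and it then equals $n_0$. If $Cn_0>\binom E2$, every matrix in $\mathcal M$ therefore has positive trace.

**Sufficiency.** In the client–class incidence graph, split each class into $K/C$ vertices of degree $m$. The result is an $m$-regular bipartite graph. By König's theorem, it decomposes into $m$ perfect matchings. This gives enumerations $i_k(0),\dots,i_k(m-1)$ of the sets $S_k$ such that, for each $j$, the classes $i_k(j)$ are uniformly distributed over the clients.

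For $\alpha\in[0,1]$ and a permutation $\nu$ of $\{0,\dots,m-1\}$, define the balanced plan

$$
q_t^k=(1-\alpha)v^k+\alpha\,\mathbf e_{i_k(\nu(t\bmod m))}.
$$

Let $M_\alpha\in\mathcal M$ be the average of its matrix $M$ over all $\nu$. The average of $q_t^k(q_\tau^k)^\top$ over $\nu$ is a combination of $\operatorname{diag}(\mathbf 1_{S_k})$ and $\mathbf 1_{S_k}\mathbf 1_{S_k}^\top$, with coefficients independent of $k$. By balance and $M_\alpha\mathbf 1=0$, the matrix $M_\alpha$ is thus a multiple of $\Sigma$. Finally,

$$
\operatorname{tr}M_0=\binom E2\Big(\frac1m-\frac1C\Big)>0,\qquad\operatorname{tr}M_1=n_0-\frac1C\binom E2\le0 .
$$

By continuity, $M_\alpha=0$ for some $\alpha$. ∎
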